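\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\pa}[2]{\mathrm{pa}_{#1}(#2)}
\newcommand{\s}{\mathrm{s}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcounter{example}
\newenvironment{example}{\refstepcounter{example}\par\medskip
  \noindent\textbf{Example~\theexample.} }{\hfill$\circ$\par\medskip}

\title{Proving Soundness and Completeness of the Tiered PC Algorithm\\
by Sorting Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tiered PC algorithm learns a causal graph from conditional independencies
and a partial temporal ordering of the variables. Bang, Witte, Foraita and
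Didelez showed that its oracle version is sound and complete. For the hard part,
that no identifiable direction is missed, they quote Meek's completeness
theorem, whose proof uses chordal graphs and join trees. We give a short proof
that includes this part. To reverse an edge which the algorithm leaves
undirected, we reorder only some ancestors of one of its endpoints. These
ancestors correspond to intervals on a line, and it is enough to sort the
intervals by their right endpoints. The only result we quote is that Markov
equivalence is determined by the skeleton and the v-structures. The proof covers
both the basic and the order independent version of the algorithm, and it yields
Meek's theorem as well.
\end{abstract}

\section{Introduction}

Conditional independencies rarely determine a causal directed acyclic graph
(DAG) uniquely. In longitudinal studies, part of the ambiguity can be removed by
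grouping the variables into \emph{tiers} and forbidding later variables to cause
earlier ones. The tiered PC (tPC) algorithm builds this restriction into the PC
algorithm \cite{spirtes2000}. Its central guarantee is due to Bang et al.\
\cite[Proposition~1]{bang2024}: With correct input, it finds the true
adjacencies and directs exactly those edges whose direction is determined by the
independencies and the tiers.

Their proof appeals to Colombo and Maathuis \cite{colombo2014} for the
v-structures and to Meek \cite{meek1995} for the final orientation phase. The
difficulty lies in the second citation, since every edge that remains undirected
must be shown to occur in both directions among the admissible DAGs. Meek first
settles the case without background knowledge, by tracing which rule produced
each directed edge, proving that the undirected part is chordal, and orienting
it along a join tree of its maximal cliques. Background knowledge then requires
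further lemmas on orderings of this tree. Later work on such orientations uses
lexicographic breadth-first search \cite{hauser2012} or maximum cardinality
search \cite{wienobst2021,wienobst2023} on chordal graphs. Chickering's approach
by covered edges \cite{chickering1995} identifies the reversible edges in the
absence of background knowledge. For tiers, Bang and Didelez \cite{bang2023}
showed that a single orientation rule suffices, but they start from the
completed graph of the unrestricted equivalence class.

Here we construct the required DAGs directly, with no use of chordality, join
trees or graph search, and without treating the unrestricted class first. We
reorient one undirected component of the \emph{ancestors} of a single node.
Adjacency among these nodes turns out to be intersection of intervals, so one
sort produces the new orientation.

Several ingredients have precedents. Our arguments for the skeleton, the
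v-structures and the soundness of the rules are the usual ones
\cite{spirtes2000,meek1995,bang2024}. Steps~1 and~2 of our construction
correspond to properties of maximally oriented graphs given by Fang et al.\
\cite[Theorem~1(iii),(iv)]{fang2022}; for Step~1 see also \cite{guo2022}. We
derive them from the rules alone, by local arguments in the style of
\cite[Lemma~1]{meek1995}, and the edges we call anchored are two of the cases of
strong protection in \cite{andersson1997}. The ordering in Step~3 is the one
that characterises interval graphs \cite{ramalingam1988,olariu1991}, and the
ancestral order of DAGs without v-structures has been studied in
\cite{choo2023}. We are not aware of an earlier completeness proof that
restricts attention to ancestors and sorts their intervals.

Section~\ref{sec:concepts} fixes the setting. Section~\ref{sec:alg} describes
the algorithm, states the results and illustrates the construction, and
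Section~\ref{sec:discussion} comments on their scope. Terminology is collected
in Appendix~\ref{app:notation} and all proofs in Appendix~\ref{app:proofs}.

\section{Basic Concepts}\label{sec:concepts}

\subsection{Graphs}

All graphs have the same finite node set $\V$ and at most one edge between two
nodes. An edge is an \emph{arrow} $A\to B$ or is undirected, $A-B$. We write
$A\sim B$ if $A$ and $B$ are adjacent. DAGs with the same d-separations are
\emph{Markov equivalent}. We rely on one classical result.

\medskip\noindent\textbf{The Verma--Pearl criterion} \cite{verma1990}\textbf{.}
\emph{Markov equivalence of two DAGs holds exactly when their skeletons agree
and their v-structures agree.}

\begin{definition}[Partial orientation]
A graph $\G$ is a partial orientation of a DAG $\D$ if it arises from $\D$ by
making some edges undirected, none of which belongs to a v-structure of $\D$.
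It is closed if none of Meek's four rules (Appendix~\ref{app:meek}) applies
to it.
\end{definition}

\subsection{Constraint-based causal discovery}

The nodes stand for random variables whose distribution is Markov and faithful
with respect to an unknown DAG $\D$. Thus two variables are conditionally
independent given a set of others exactly when the corresponding d-separation
holds in $\D$. The \emph{oracle} version of an algorithm receives the correct
answer to every independence query, so we treat its queries as questions about
d-separation in $\D$.

\subsection{Tiered background knowledge}

A \emph{tiered ordering} is a map $\tau:\V\to\{1,\dots,T\}$. A DAG
\emph{encodes} the associated background knowledge $\K_\tau$ if
$\tau(A)\le\tau(B)$ for each of its arrows $A\to B$. An edge between different
tiers is a \emph{cross-tier edge}.

\begin{definition}[Tiered MPDAG]\label{def:mpdag}
Let $\D$ encode $\K_\tau$. The restricted equivalence class $[\D]_\tau$ consists
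of the DAGs that are Markov equivalent to $\D$ and encode $\K_\tau$. Its
maximally oriented partially directed acyclic graph (MPDAG) has the skeleton of
$\D$, contains the arrows common to all members of $[\D]_\tau$, and is otherwise
undirected.
\end{definition}

\section{The tPC algorithm}\label{sec:alg}

Bang et al.\ \cite{bang2024} consider a basic version and an order independent
version, called tLMPC-stable. We describe them together. Let $\s(A)$ be the set
of nodes $B$ that are adjacent to $A$ in the current graph and satisfy
$\tau(B)\le\tau(A)$.

\begin{itemize}[leftmargin=3.2em]
\item[(I)] Join every two nodes by an undirected edge.
\item[(II)] In rounds $l=0,1,\dots$, visit each ordered adjacent pair $(A,C)$
and delete its edge if some subset of $\s(A)\setminus\{C\}$ of size $l$
separates $A$ and $C$. Stop when no adjacent pair has a candidate set of the
required size. The stable version updates the sets $\s(A)$ only between rounds.
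\item[(IIIa)] Examine each unshielded triple $\langle A,B,C\rangle$ with
$\tau(B)=\max(\tau(A),\tau(C))$. The basic version consults the separating set
found for $A$ and $C$ in (II). The stable version consults all separating sets
contained in $\s(A)$ or in $\s(C)$. Orient $A\to B\leftarrow C$ if $B$ lies in
fewer than half of the consulted sets, and declare the triple ambiguous if it
lies in exactly half.
\item[(IIIb)] Direct every undirected cross-tier edge towards the later tier.
\item[(IV)] Apply Meek's rules 1--4, singly or in batches, for as long as
possible, sparing the edges of ambiguous triples.
\end{itemize}

The stable version marks an edge as bidirected if both directions are proposed
for it. In (IIIa), triples with $\tau(B)>\max(\tau(A),\tau(C))$ may be examined
as well; our proof allows either convention.

\subsection{Soundness and completeness}

Our aim is the following result, which is Proposition~1 of \cite{bang2024}.

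\begin{proposition}\label{prop:main}
Suppose that the distribution is Markov and faithful with respect to a DAG $\D$
that encodes $\K_\tau$. Then both oracle versions of the tPC algorithm are sound
and complete: They produce no ambiguous triples or bidirected edges, and they
return the MPDAG of $[\D]_\tau$.
\end{proposition}

Appendix~\ref{app:main} proves this by following the phases of the algorithm.

\subsection{Reorienting the ancestors of a node}

Completeness rests on the next statement, which involves neither tiers nor the
way in which the arrows were obtained.

\begin{proposition}\label{prop:reorient}
Let $\G$ be a closed partial orientation of a DAG $\D$, and let $U$ be a node.
There is a DAG $\D'$ with the skeleton and v-structures of $\D$ that contains
every arrow of $\G$, and contains $U\to X$ for every undirected edge $U-X$
of $\G$.
\end{proposition}

The construction, verified in Appendix~\ref{app:reorient}, runs as follows. Let
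$\W$ be the undirected component of $U$ in the subgraph of $\G$ induced by the
ancestors of $U$ in $\D$. Number $\W$ in a topological order of $\D$, and give
each node the interval that extends from itself to the last node of $\W$ equal
or adjacent to it. Then order $\W$ by decreasing right endpoint, breaking ties
so that $U$ comes as early as the arrows of $\G$ permit.

\begin{example}
Let tier~1 consist of a node $P$ and tier~2 of the nodes $1,\dots,6$. In $\D$,
let $P$ be a parent of all other nodes, and let the remaining arrows be
\[
1\to2,\quad 2\to3,\quad 2\to4,\quad 2\to5,\quad 3\to4,\quad 4\to5,\quad 3\to6.
\]
There are no v-structures, and the algorithm directs only the edges at $P$. For
$U=5$ we have $\W=\{1,\dots,5\}$. Reversing just the edges from $2$ and $4$ to
$U$ would create the v-structure $3\to4\leftarrow5$, and reversing all edges
within $\W$ would create $3\to2\leftarrow5$. The intervals of the five nodes are
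$[1,2]$, $[2,5]$, $[3,4]$, $[4,5]$ and $[5,5]$. Sorting gives the order
$5,2,4,3,1$ and hence the arrows
\[
5\to2,\quad 5\to4,\quad 2\to4,\quad 2\to3,\quad 4\to3,\quad 2\to1.
\]
Together with $3\to6$ and the arrows out of $P$, they form a member of
$[\D]_\tau$.
\end{example}

\section{Discussion}\label{sec:discussion}

The tiers enter the proof only through the facts that parents never lie in a
later tier and that cross-tier edges have a known direction. The analysis of
phase (IV) therefore applies unchanged when the cross-tier edges are replaced by
any set of edges whose true directions are known. This gives Meek's completeness
theorem with background knowledge \cite[Theorem~4]{meek1995}.

The same analysis applies if phase (IV) starts from the CPDAG of $\D$ (the graph
of Definition~\ref{def:mpdag} for a single tier) with its cross-tier edges
directed, because this is also a partial orientation of every member of
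$[\D]_\tau$. The tiered MPDAG is constructed in this way in
\cite{bang2023,bang2024}, so that construction agrees with
Definition~\ref{def:mpdag} and with the output of the tPC algorithm.

Like the original statement, Proposition~\ref{prop:main} concerns oracle input.
The finite sample properties established in \cite{bang2024}, such as order
independence, are separate results which we neither use nor reprove.

\section*{Appendix}
\appendix

\section{Notation and terminology}\label{app:notation}

\subsection{Causal graphs}

The \emph{skeleton} of a graph is what remains when all directions are
forgotten. A triple $\langle A,B,C\rangle$ of distinct nodes is
\emph{unshielded} if $A\sim B\sim C$ and $A\not\sim C$; it is a
\emph{v-structure} if moreover $A\to B\leftarrow C$. The \emph{parents} of $B$
in $\G$, written $\pa{\G}{B}$, are the nodes $A$ with $A\to B$. If a directed
path, possibly of length zero, leads from $A$ to $B$, then $A$ is an
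\emph{ancestor} of $B$ and $B$ is a \emph{descendant} of $A$. In a
\emph{topological order} all arrows point forwards.

An inner node of a path in a DAG is a \emph{collider} if both of its edges on
the path point into it. A set $\mathbf{S}$ \emph{blocks} the path if it contains
an inner node that is not a collider, or if some collider has no descendant in
$\mathbf{S}$. It \emph{d-separates} $A,C\notin\mathbf{S}$ if it blocks all paths
between them.

\subsection{Meek's rules}\label{app:meek}

The rules of \cite{meek1995} replace $X-Y$ by $X\to Y$ in the following
situations, where different letters denote different nodes.
\begin{itemize}[leftmargin=5em]
\item[Rule 1:] $A\to X$ and $A\not\sim Y$.
\item[Rule 2:] $X\to A\to Y$.
\item[Rule 3:] $A-X-B$, \ $A\to Y\leftarrow B$ \ and $A\not\sim B$.
\item[Rule 4:] $A-X-B$, \ $A\to B\to Y$ \ and $A\not\sim Y$.
\end{itemize}

\section{Proofs}\label{app:proofs}

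\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\begin{proof}
(I--II) Adjacent nodes of $\D$ cannot be d-separated, so no edge of $\D$ is
deleted. As $\D$ encodes $\K_\tau$, we thus have $\pa{\D}{A}\subseteq\s(A)$
throughout. Let $A$ and $C$ be non-adjacent in $\D$, named so that $C$ is not a
descendant of $A$. Then $\pa{\D}{A}$ d-separates them: A path from $A$ to $C$
that starts with an arrow into $A$ is blocked at that parent, and any other path
has a first collider, which is a descendant of $A$ and so has no descendant in
$\pa{\D}{A}$. Hence $A-C$ is deleted by round $|\pa{\D}{A}|$, and the skeleton
is correct.

(III) For each examined triple $\langle A,B,C\rangle$, at least one separating
set is consulted; in the stable version the parent set above is one. Every
separating set blocks the path $A,B,C$, so it omits $B$ exactly when $B$ is a
collider on this path. The vote is therefore unanimous and correct. A
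v-structure of $\D$ that is not examined has $\tau(B)>\max(\tau(A),\tau(C))$ and
is oriented in (IIIb). So the arrows after (IIIb) are exactly the arrows of $\D$
that lie in v-structures or cross tiers. By the Verma--Pearl criterion, this
graph is a partial orientation of every $\D'\in[\D]_\tau$.

(IV) \emph{Soundness.} Suppose that a rule proposes $X\to Y$ in a partial
orientation of $\D'$, whereas $\D'$ contains $Y\to X$. For Rule~2, $\D'$ would
have a directed cycle. Being acyclic, $\D'$ would have the v-structure
$A\to X\leftarrow Y$ for Rules~1 and~4, and $A\to X\leftarrow B$ for Rule~3.
Each of these contains an edge that is still undirected, which is impossible. So
no conflict arises, and the output $\G$ is a closed partial orientation of every
member of $[\D]_\tau$.

\emph{Completeness.} Any DAG with the skeleton and v-structures of $\D$ that
contains the arrows of $\G$ lies in $[\D]_\tau$, by the Verma--Pearl criterion
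and because all cross-tier edges are directed in $\G$. If $X-Y$ is in $\G$, then
Proposition~\ref{prop:reorient} with $U=X$ and with $U=Y$ gives two such DAGs,
one containing $X\to Y$ and one containing $Y\to X$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reorient}}\label{app:reorient}

\begin{proof}
Arrows and undirected edges refer to $\G$ unless another graph is named. Since
$\G$ is closed under Rules~1 and~2 and has no directed cycle,
\begin{align}
B\to Y-X &\quad\Longrightarrow\quad B\to X\ \text{ or }\ B-X,\label{eq:one}\\
A\to B\to X\ \text{ and }\ A\sim X &\quad\Longrightarrow\quad A\to X.\label{eq:two}
\end{align}
Let $\W$ consist of $U$ and all nodes joined to $U$ by an undirected path whose
nodes are all ancestors of $U$ in $\D$. Any two nodes of $\W$ are joined by an
undirected path within $\W$.

\medskip\noindent\textbf{Step 1.} \emph{If $P\notin\W$ is a parent in $\D$ of
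some $Y\in\W$, then $P\to X$ for all $X\in\W$. In particular, no directed path
of $\D$ leaves $\W$ and returns to it.}

As $P$ is an ancestor of $U$ in $\D$ and lies outside $\W$, it has no undirected
edge to $\W$. Hence $P\to Y$, and \eqref{eq:one} carries this arrow along
undirected paths to all of $\W$. On a directed path that starts in $\W$, leaves
it and returns, the last node before the return would thus be a parent of the
first node, closing a directed cycle.

\medskip\noindent\textbf{Step 2.} \emph{If $A,B,Y\in\W$ are distinct, $A\to B$
and $B\sim Y$, then $A\sim Y$.}

Say that an arrow is \emph{anchored} by a third node if that node has an arrow
into one of its endpoints and is not adjacent to the other. We claim that
\[
\text{if $B\to Y$ is anchored and $Y-X$, then $B\to X$ is an anchored arrow.}
\]
Let $A$ anchor $B\to Y$. By \eqref{eq:one}, $B\to X$ or $B-X$; in particular
$X$ is adjacent to both $B$ and $Y$, so $X\ne A$. Suppose that $B-X$. Then
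$B-X-Y$, and $A$ points to $B$ or $Y$, so \eqref{eq:one} gives $A\to X$ or
$A-X$. In the first case Rule~1 applies to $X-B$ or $X-Y$. In the second case
Rule~3 (if $A\to Y$) or Rule~4 (if $A\to B$) applies to $X-Y$. As $\G$ is
closed, we conclude that $B\to X$. If $A\to Y$, this arrow is anchored by $B$,
and the same argument gives $A\to X$. If $A\to B$, then $A\not\sim X$, for
otherwise \eqref{eq:two} gives $A\to X$ and Rule~1 applies to $X-Y$. Either way
$A$ anchors $B\to X$, proving the claim.

If Step~2 failed, the edge between $B$ and $Y$ would be an arrow by Rule~1, and
$A$ would anchor it. Take an undirected path from the head of this arrow to its
tail. Moving the head along the path by the claim, we find that the last edge of
the path is an arrow, a contradiction.

\medskip
Name the nodes of $\W$ as $1,\dots,n$ in a topological order of $\D$, so that
$U=n$. Let $r(i)$ be the largest node of $\W$ that is equal or adjacent to $i$.

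\medskip\noindent\textbf{Step 3.} \emph{If $i<j\le r(i)$, then $i\sim j$.}

We use downward induction on $j$, the case $j=r(i)$ being trivial. Let $j<r(i)$.
By Step~1, a directed path of $\D$ from $j$ to $U$ stays in $\W$, so $j<r(j)$ as
well. By induction, $i$ and $j$ are both adjacent to $j+1$, and hence are its
parents in $\D$. If $i\not\sim j$, this is a v-structure, so $i\to j+1$ in $\G$,
and Step~2 gives $i\sim j$ after all.

\medskip\noindent\textbf{Step 4.} \emph{Sorting $\W$ by decreasing $r$ yields
$\D'$.}

By Step~2 and \eqref{eq:two}, the relation $\to$ is transitive on $\W$. So all
arrows within $\W$ point forwards if we list first $\pa{\G}{U}\cap\W$, then $U$,
then the rest of $\W$, each group in increasing order. Sort this list by
decreasing $r$, keeping the order of ties. The arrows still point forwards,
since $A\to B$ implies $r(A)\ge r(B)$ by Step~2. Obtain $\D'$ from $\D$ by
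directing the edges within $\W$ along the sorted list.

Then $\D'$ has the skeleton of $\D$ and all arrows of $\G$, hence all
v-structures of $\D$. It contains $U\to X$ whenever $U-X$: If $X\in\W$, then $U$
stays ahead of $X$ because $r(U)=n$, and if $X\notin\W$, then $X$ is not an
ancestor of $U$ in $\D$.

A directed cycle of $\D'$ can use neither only edges within $\W$, which follow
the list, nor only other edges, which belong to $\D$. It would therefore contain
a directed path of $\D$ that leaves $\W$ and returns, contrary to Step~1. So
$\D'$ is a DAG.

Finally, suppose that $A\to Y\leftarrow B$ occurs in $\D'$ but not in $\D$. One
of its edges lies within $\W$, say $A,Y\in\W$. If $B\notin\W$, then $A\sim B$ by
Step~1. If $B\in\W$, then $A$ and $B$ are adjacent to $Y$ and precede it in the
sorted list, so
\[
\max(A,B)\le r(Y)\le\min\bigl(r(A),r(B)\bigr),
\]
and $A\sim B$ by Step~3. Thus $\D'$ has no new v-structure.
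\end{proof}

\end{document}
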